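# A short proof of strong convergence of a hybrid Bregman projection algorithm for split feasibility and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Ceng proved strong convergence of a hybrid Bregman projection algorithm for a solvable split feasibility and fixed point problem with a closed Bregman quasi-strictly pseudo-contractive mapping, in $p$-uniformly convex and uniformly smooth Banach spaces. We give a short proof of their theorem under the same conditions on the parameters. It rests on one inequality that bounds the feasibility residual and the fixed point residual together. The proof also shows that smoothness can replace uniform smoothness, and that one of the two cuts made at each step can be omitted.

*Keywords:* Split feasibility problem, fixed point problem, Bregman projection, shrinking projection method, strong convergence.

*2010 MSC:* 47J25, 47H10, 65J15, 90C25.

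## 1. Introduction

Fix $1<q\le 2\le p$ with $1/p+1/q=1$, and let $E_1$ and $E_2$ be smooth, $p$-uniformly convex real Banach spaces. We are given nonempty closed convex sets $C\subset E_1$ and $Q\subset E_2$, a bounded linear operator $A:E_1\to E_2$, and a mapping $T:C\to C$ with fixed point set $Fix(T)$. The split feasibility and fixed point problem asks for a point of

$$\Gamma=\{w\in Fix(T): Aw\in Q\}. \tag{1.1}$$

We always suppose that $\Gamma\neq\emptyset$.

When $T$ is the identity, this is the split feasibility problem of Censor and Elfving [5]. Byrne [3] solved it in Euclidean spaces by the CQ algorithm. Schöpfer, Schuster and Louis [10] carried that algorithm over to Banach spaces in the form

$$x_{n+1}=\Pi_C J^q_{E_1^*}\big(J^p_{E_1}x_n-\lambda_nA^*J^p_{E_2}(Ax_n-P_QAx_n)\big), \tag{1.2}$$

in the notation of Section 2. Their convergence result is in the weak topology. F. Wang [13] obtained norm convergence by adding a hybrid projection step.

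For fixed point problems, Takahashi, Takeuchi and Kubota [11] introduced the shrinking projection method, which projects the initial point onto a decreasing sequence of closed convex sets. Kimura and Takahashi [8] analysed this method by first proving that the iterates converge and only then identifying the limit. Bauschke, Chen and Wang [1] gave an abstract argument of this kind for Bregman projections in finite dimensions. Projection methods for Bregman quasi-strictly pseudo-contractive mappings were developed by Ugwunnadi *et al.* [12] and Z.-M. Wang [14].

Chen and Ceng [6] joined these two lines of work. Their algorithm computes a point $y_n$ by the step (1.2), and averages $y_n$ and $Tx_n$ in the dual space to get a point $z_n$. It then makes two cuts, one for $y_n$ and one for $z_n$. Their proof shows in turn that

$$x_{n+1}-x_n,\qquad z_n-x_n,\qquad y_n-x_n,\qquad Tx_n-x_n,\qquad Ax_n-P_QAx_n$$

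tend to zero, using norm continuity of the duality mapping and of its inverse.

In this paper we replace that chain by the inequality

$$\operatorname{dist}(Ax_n,Q)^p+\|Tx_n-x_n\|^p\le \text{const}\cdot\big\langle J^p_{E_1}z_n-J^p_{E_1}x_n,\,w-x_n\big\rangle,\qquad w\in\Gamma. \tag{1.3}$$

It follows at once from the estimates that are needed anyway to show that the algorithm is well defined. Both residuals then vanish as soon as $\{x_n\}$ and $\{z_n\}$ have the same limit. The underlying principle, that an average of operators with a common fixed point controls each of them, goes back at least to Bruck [2]. See [4] for quasi-nonexpansive operators in Hilbert spaces and [9] for Bregman strongly nonexpansive operators.

## 2. Preliminaries

A real Banach space $E$ is *smooth* if its norm is Gâteaux differentiable away from the origin. It is *$p$-uniformly convex* if there is $c_p>0$ such that $1-\|x+y\|/2\ge c_p\|x-y\|^p$ for all unit vectors $x,y$. For a space with both properties we use the following textbook facts [7].

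The space $E$ is reflexive and strictly convex. The Gâteaux derivative of $\|\cdot\|^p/p$ is the duality mapping $J^p_E:E\to E^*$, characterized by

$$\langle J^p_Ex,x\rangle=\|x\|^p,\qquad \|J^p_Ex\|=\|x\|^{p-1}.$$

This mapping is a bijection with inverse $J^q_{E^*}$, and $u_n\to u$ in norm implies $J^p_Eu_n\to J^p_Eu$ weakly. We abbreviate $J=J^p_{E_1}$.

The *Bregman distance* on $E_1$ is

$$\Delta_p(x,w)=\frac1q\|Jx\|^q-\langle Jx,w\rangle+\frac1p\|w\|^p. \tag{2.1}$$

It is nonnegative by Young's inequality, it vanishes for $x=w$, and it is a convex function of $Jx$. Expanding both sides verifies the three-point identity

$$\Delta_p(u,w)-\Delta_p(x,w)=\Delta_p(u,x)-\langle Ju-Jx,w-x\rangle. \tag{2.2}$$

The *Bregman projection* $\Pi_Ku$ is the unique minimizer of $\Delta_p(u,\cdot)$ on $K$. It exists whenever $K$ is nonempty, closed and convex, because this function is continuous, strictly convex and coercive. For such $K$, the first-order condition at $x=\Pi_Ku$ is $\langle Ju-Jx,w-x\rangle\le0$ for $w\in K$. Hence (2.2) gives

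$$\Delta_p(\Pi_Ku,w)\le\Delta_p(u,w)-\Delta_p(u,\Pi_Ku),\qquad w\in K. \tag{2.3}$$

The *metric projection* $P_Qv$ minimizes $\|v-\cdot\|^p/p$ on $Q$, and its first-order condition is

$$\langle J^p_{E_2}(v-P_Qv),\,P_Qv-v'\rangle\ge0,\qquad v'\in Q. \tag{2.4}$$

The step size condition in [6] is stated in terms of the $q$-uniform smoothness constant of $E_1^*$. This means a number $C_q>0$ such that

$$\|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q,\qquad \xi,\eta\in E_1^*. \tag{2.5}$$

Such a number exists because $E_1$ is $p$-uniformly convex [15]. Here (2.5) serves as the definition of the constant in the hypothesis of the theorem. For $\xi=Jx$, it can be rewritten by (2.1) as

$$\Delta_p\big(J^{-1}(Jx-\eta),w\big)\le\Delta_p(x,w)-\langle\eta,x-w\rangle+\frac{C_q}{q}\|\eta\|^q. \tag{2.6}$$

The left side is nonnegative, so the choice $\eta=C_q^{1-p}J(x-w)$ yields

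$$\tau\|x-w\|^p\le\Delta_p(x,w),\qquad\text{where }\tau=C_q^{1-p}/p. \tag{2.7}$$

**Definition 2.1.** Let $\kappa\in[0,1)$. We call $T:C\to C$ *Bregman quasi-strictly pseudo-contractive* with constant $\kappa$ if it has a fixed point and

$$\Delta_p(Tx,w)\le\Delta_p(x,w)+\kappa\Delta_p(Tx,x),\qquad x\in C,\ w\in Fix(T). \tag{2.8}$$

For $\kappa=0$ we call $T$ *Bregman quasi-nonexpansive*. We call $T$ *closed* if its graph is norm closed.

## 3. Main results

The following is [6, Theorem 3.1], with uniform smoothness weakened to smoothness.

**Theorem 3.1.** *Let $E_1,E_2$ be smooth, $p$-uniformly convex real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be nonempty, closed and convex, and let $A:E_1\to E_2$ be bounded and linear. Let $T:C\to C$ be closed and Bregman quasi-strictly pseudo-contractive with constant $\kappa\in[0,1)$, and suppose that $\Gamma\ne\emptyset$. Starting from $x_1=x_0\in C$ and $D_1=C_1=C$, define for $n\ge1$*

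$$\begin{cases}
y_n=\Pi_CJ^{-1}\big(Jx_n-\lambda_nA^*J^p_{E_2}(Ax_n-P_QAx_n)\big),\\[2pt]
z_n=J^{-1}\big(\alpha_nJy_n+(1-\alpha_n)JTx_n\big),\\[2pt]
D_{n+1}=\{w\in D_n:\Delta_p(y_n,w)\le\Delta_p(x_n,w)\},\\[2pt]
C_{n+1}=\big\{w\in C_n:\Delta_p(z_n,x_n)\le\frac{\kappa}{1-\kappa}\langle JTx_n-Jx_n,w-x_n\rangle+\langle Jz_n-Jx_n,w-x_n\rangle\big\},\\[2pt]
x_{n+1}=\Pi_{D_{n+1}\cap C_{n+1}}x_0.
\end{cases} \tag{3.1}$$

*Assume that*

$$\{\alpha_n\}\subset[c,d]\subset(0,1),\qquad \{\lambda_n\}\subset[a,b]\subset\Big(0,\Big(\frac{q}{C_q\|A\|^q}\Big)^{\frac1{q-1}}\Big),$$

*where the last endpoint is $+\infty$ if $A=0$. Then $\{x_n\}$ is well defined and converges strongly to $\Pi_\Gamma x_0$.*

*Proof.* Put $K_n=D_n\cap C_n$ and $\beta=a\big(1-C_q\|A\|^qb^{q-1}/q\big)>0$.

*Step 1. The cuts retain $\Gamma$.* Suppose that $K_n$ is closed and convex, that $\Gamma\subset K_n$, and that $x_n=\Pi_{K_n}x_0$. This is so for $n=1$. Let $w\in\Gamma$, and write

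$$r_n=\operatorname{dist}(Ax_n,Q),\qquad \eta_n=\lambda_nA^*J^p_{E_2}(Ax_n-P_QAx_n).$$

Then $\|\eta_n\|^q\le\lambda_n^q\|A\|^qr_n^p$. Also $\langle\eta_n,x_n-w\rangle\ge\lambda_nr_n^p$, by (2.4) with $v=Ax_n$ and $v'=Aw$. So (2.3) and (2.6) give

$$\Delta_p(y_n,w)\le\Delta_p(x_n,w)-\beta r_n^p, \tag{3.2}$$

and in particular $w\in D_{n+1}$. Applying (2.2) to (3.2) and to (2.8), we get

$$\beta r_n^p\le\langle Jy_n-Jx_n,w-x_n\rangle, \tag{3.3}$$

$$(1-\kappa)\Delta_p(Tx_n,x_n)\le\langle JTx_n-Jx_n,w-x_n\rangle. \tag{3.4}$$

By (2.2) again, the inequality defining $C_{n+1}$ is equivalent to

$$\Delta_p(z_n,w)\le\Delta_p(x_n,w)+\frac{\kappa}{1-\kappa}\langle JTx_n-Jx_n,w-x_n\rangle. \tag{3.5}$$

For $w\in\Gamma$ this follows from (3.4), since convexity, (3.2) and (2.8) give

$$\Delta_p(z_n,w)\le\alpha_n\Delta_p(y_n,w)+(1-\alpha_n)\Delta_p(Tx_n,w)\le\Delta_p(x_n,w)+\kappa\Delta_p(Tx_n,x_n).$$

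Thus $\Gamma\subset K_{n+1}$. In view of (2.2), both cuts are given by continuous affine inequalities in $w$. Hence $K_{n+1}$ is closed and convex, $x_{n+1}$ exists, and the induction continues.

*Step 2. The iterates converge.* By (2.3) and (2.7),

$$\tau\|x_n-w\|^p\le\Delta_p(x_0,w)-\Delta_p(x_0,x_n),\qquad w\in K_n. \tag{3.6}$$

Taking $w\in\Gamma$ shows that $\{\Delta_p(x_0,x_n)\}$ is bounded above. Taking $w=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. The sets $K_n$ are closed and decreasing, so $x=\lim_n x_n$ belongs to all of them.

*Step 3. The limit is $\Pi_\Gamma x_0$.* Fix $w\in\Gamma$, put $t_n=\|Tx_n-x_n\|$, and let $M$ bound all $\|x_n\|$ and $\|w-x_n\|$. By (2.7) and (3.4),

$$(1-\kappa)\tau\,t_n^p\le M\big((t_n+M)^{p-1}+M^{p-1}\big).$$

So $\{t_n\}$ is bounded, and therefore so is $\{JTx_n-Jx_n\}$. Since $x\in C_{n+1}$, inequality (3.5) holds at $x$, and

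$$\tau\|z_n-x\|^p\le\Delta_p(x_n,x)+\frac{\kappa}{1-\kappa}\langle JTx_n-Jx_n,x-x_n\rangle\longrightarrow0.$$

Here $\Delta_p(x_n,x)\to0$ by (2.1), because $\|Jx_n\|\to\|Jx\|$ and $Jx_n\to Jx$ weakly.

Now add (3.3) and (3.4) with weights $\alpha_n$ and $1-\alpha_n$. By the definition of $z_n$ and (2.7),

$$c\beta\,r_n^p+(1-d)(1-\kappa)\tau\,t_n^p\le\langle Jz_n-Jx_n,w-x_n\rangle. \tag{3.7}$$

Since $z_n\to x$ and $x_n\to x$, the sequence $\{Jz_n-Jx_n\}$ is bounded and weakly null, while $w-x_n$ converges in norm. The right side of (3.7) therefore tends to zero, and so do $r_n$ and $t_n$. As $Q$ and $T$ are closed, $Ax\in Q$ and $Tx=x$. Thus $x\in\Gamma$.

Finally, letting $n\to\infty$ in (3.6) gives

$$\Delta_p(x_0,x)+\tau\|x-w\|^p\le\Delta_p(x_0,w),\qquad w\in\Gamma.$$

So $x$ is the unique minimizer of $\Delta_p(x_0,\cdot)$ on $\Gamma$, that is, $x=\Pi_\Gamma x_0$. $\square$

**Remark 3.2.** The proof relates to earlier work as follows.

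- The estimates (3.2) and (3.4), and their use to show that $\Gamma\subset K_n$, are in [6], which builds on [10, 13] and [12, 14]. The Cauchy argument, the evaluation of a cut at the limit, and the final minimality argument follow the known pattern of [8] and [1, Lemma 3.5 and Theorem 3.6].

- That pattern alone still leaves most of the argument of [6] for $x\in\Gamma$. One proves $y_n\to x$, solves for $JTx_n$, uses norm continuity of $J$ and $J^{-1}$ to get $Tx_n\to x$, and treats $Ax\in Q$ by a separate passage to the limit. Inequality (3.7) replaces all four steps. It needs no limit of $\{y_n\}$ and only weak convergence in $E_1^*$, which is why smoothness suffices.

- The boundedness of $\{JTx_n\}$ is used without verification in the derivation of [6, (3.12)]. It is proved at the start of Step 3.

- The existence of $\Pi_\Gamma x_0$ comes out of the proof, so there is no need to show beforehand that $Fix(T)$ is closed and convex.

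The choice $\kappa=0$ gives the result for closed Bregman quasi-nonexpansive mappings [6, Corollary 3.3]. Taking $E_1$ and $E_2$ to be $L^p$ spaces with $2\le p<\infty$ gives [6, Corollary 3.4]. The proof also shows that one cut per step is enough.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, omit the sets $D_n$ from (3.1) and put $x_{n+1}=\Pi_{C_{n+1}}x_0$. The resulting sequence is well defined and converges strongly to $\Pi_\Gamma x_0$.*

*Proof.* Repeat the proof of Theorem 3.1 with $K_n=C_n$. The inequality defining $D_{n+1}$ was not used in Steps 2 and 3. $\square$
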